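\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}

\title{A Weighted d-Separation Criterion for Root-$n$ Tests of Conditional
Independence in Time Series with Mixed H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much smoothness is needed to test conditional independence at the
parametric rate? This paper answers the question by a shortest-path
computation in the lag graph of the process. The model is a stationary Markov
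system on cubes, possibly with latent series. Its conditional densities are
bounded away from zero and have mixed H\"older smoothness, with an arbitrary
positive exponent for each argument. A conditioning variable that blocks a walk
is charged the sum of the two exponents that meet there, divided by its
dimension. Let $\sigma$ be the cost of the cheapest walk between the variables
under test. If $\sigma>1/2$, one bootstrap test, which uses neither the graph
nor the exponents, has asymptotically exact level uniformly over the model and
has the root-$n$ local power of an oracle. If $0<\sigma<1/2$, no test with
uniform level has root-$n$ power, provided that some cheapest walk passes no
observed, unconditioned variable between its blocking nodes. The proviso holds
for every Bayesian network with independent sampling, for conditioning on a long
enough complete past, and for the usual Granger and Markov hypotheses. In
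particular, smoothness adds up along a walk, and conditioning on more lags can
reduce the smoothness required.
\end{abstract}

\section{Introduction}

Write $Y\bot Z|W$ when the conditional law of $(Y,Z)$ given $W$ is a product
(Dawid, 1979). When the three vectors consist of leads and lags of a time
series, this relation expresses Granger non-causality, the absence of
instantaneous causality, or the Markov property. In a structural model, the
relations that must hold are read from the lag graph by d-separation (Verma and
Pearl, 1988; Lauritzen et al., 1990). That rule says nothing about how well a
relation can be tested.

Smoothing-based tests, such as those of Su and White (2008) and Wang and Hong
(2018), detect departures that shrink more slowly than $n^{-1/2}$. Song and Wei
(2021), following Delgado and Gonz\'alez Manteiga (2001), reach $n^{-1/2}$ with
an integrated moment. Their bandwidth conditions require a kernel, and hence
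smoothness, of order larger than the dimension of $W$. They leave open the
choice of bandwidth, and the validity of a block bootstrap when $W$ does not
summarize the past. Tests based on regression residuals (Shah and Peters, 2020;
Wieck-Sosa et al., 2025; Shi and Shah, 2026) require the product of two
estimation errors to be $o(n^{-1/2})$. Some regularity is unavoidable, both for
uniform level (Shah and Peters, 2020) and for pointwise level (Sutherland,
2026). Boeken et al.\ (2026) obtain consistent tests under equicontinuity, and
Neykov et al.\ (2021) obtain rates in total variation under Lipschitz
conditions.

The closest sharp result concerns independent data. If the regressions of $Y$
and $Z$ on a $d$-dimensional $W$ have H\"older exponents $s_Y$ and $s_Z$, the
threshold for root-$n$ inference on the expected conditional covariance is
\begin{equation}\label{robins}
(s_Y+s_Z)/d=1/2 .
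\end{equation}
See Robins et al.\ (2008, 2009) and, for rough design densities, Liu et al.\
(2017) and McClean et al.\ (2024).

This paper shows that the left side of \eqref{robins} is the length of the walk
$Y\leftarrow W\to Z$ in a weighted graph. In a general lag graph with mixed
H\"older densities, it is replaced by the length $\sigma$ of a shortest walk.
Ordinary d-separation is the statement $\sigma>0$. Root-$n$ testing is possible
when $\sigma>1/2$. It is impossible when $0<\sigma<1/2$, under the condition on
a shortest walk given in Assumption A3. The value of $\sigma$ depends on all
the equations along a walk, including the smoothness of their innovations. It
can exceed $1/2$ when both regressions have exponents close to zero, in which
case neither \eqref{robins} nor a product-rate condition applies. The same test
works for all graphs and exponents, so there is no bandwidth to match to the
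smoothness.

Several ingredients are borrowed. The regressions are fitted on separate
samples, as in Newey and Robins (2018), by $L_2$ boosting (B\"uhlmann and Yu,
2003). The boosting steps play the role of the higher-order corrections of Liu
et al.\ (2017). The approximating space is a sparse grid of piecewise
polynomials (Alpert, 1993; Bungartz and Griebel, 2004), and it is well known
that such spaces soften the effect of dimension under mixed smoothness. The
lower bound uses random bumps, as in Robins et al.\ (2009), to hide dependence
in the fine scales of $W$, as in Shah and Peters (2020).

Two steps are new. The first is Lemma \ref{bias}, which turns graph distances
into a scale of Hilbert norms and shows that the least squares bias is a
product along the cheapest walk. Its proof adapts Perron's method for
exponential dichotomies (Coppel, 1978). The second is a lower bound in which
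several hidden links act in series.

Section \ref{sec:test} defines the model, the distance $\sigma$ and the
statistic. Sections \ref{sec:null}--\ref{sec:boot} treat the null distribution,
power and the bootstrap. Section \ref{sec:sharp} gives the lower bound, and
Section \ref{sec:ex} computes $\sigma$ for standard hypotheses. The assumptions
and proofs are in the appendices.

\section{The testing procedure}\label{sec:test}

\paragraph{The model.}
There are finitely many series. The node $v=(j,t)$ stands for series $j$ at
time $t\in\mathbb Z$. It carries a vector $X_v\in[0,1]^{d_v}$, where $d_v$
depends only on $j$. Put $v+\tau=(j,t+\tau)$, and order the nodes by time and
then by series. The lag graph is a shift-invariant set of arrows. Each arrow
points from an earlier node to a later one and spans at most $p$ periods. Given
all earlier nodes, $X_v$ has a density $q_v(x_v\mid x_{\mathrm{pa}(v)})$, where
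$\mathrm{pa}(v)$ is the set of parents of $v$. The case $p=0$ is independent
sampling from a Bayesian network.

Each argument $u\in\{v\}\cup\mathrm{pa}(v)$ of $q_v$ has a H\"older exponent
$s(v,u)>0$. Thus $s(v,v)$ is the smoothness of the innovation, and the other
exponents describe the dynamics. Let $\cP$ be the class of stationary laws with
a given graph, given exponents and a given bound $\Lambda$, as specified in
Assumptions A1--A2.

Fix disjoint, finite, nonempty sets of nodes $\W,\Y,\Z$. Put
$W_t=(X_{v+t})_{v\in\W}$, and define $Y_t$ and $Z_t$ likewise. The data are
$(W_t,Y_t,Z_t)$ for $1\le t\le n$. A series with no node in $\W\cup\Y\cup\Z$ is
\emph{latent}, and so are its nodes. The restriction to be tested is
\[
\mathrm H_0:\quad Y_t\bot Z_t\,|\,W_t .
\]
Write $d$ for the dimension of $W_t$, $\pi$ for its density, and $\mu$ for the
density of $(W_t,Y_t,Z_t)$.

\paragraph{The distance.}
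A \emph{walk} is a sequence of nodes $v_0,\dots,v_L$ in which neighbours are
joined by an arrow in either direction. Nodes may repeat. An interior visit is
a \emph{collider} if both adjacent arrows point into it. The walk is
\emph{admissible} if $v_0\in\Y$, $v_L\in\Z$, and every collider lies in $\W$. An
interior visit is \emph{blocking} if it lies in $\W$ and is not a collider.

Give the two ends of an arrow $u\to v$ the weights
\[
\frac{s(v,u)}{d_u}\ \text{ at the tail }u,\qquad
\frac{s(v,v)}{d_v}\ \text{ at the head }v .
\]
A blocking visit costs the sum of the weights of the two arrow ends that meet
there. Other visits are free. The \emph{length} of a walk is its total cost,
and
\begin{equation}\label{sigma}
\sigma=\text{the least length of an admissible walk}.
\end{equation}
Set $\sigma=\infty$ if there is no admissible walk. Otherwise the minimum is
attained, because there are finitely many distinct weights. The sets $\Y$ and
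$\Z$ are d-separated by $\W$ exactly when every admissible walk has a blocking
visit (Shachter, 1998), that is, when $\sigma>0$. We assume $\sigma>0$
throughout. Every law in $\cP$ then satisfies $\mathrm H_0$, and $\cP$ is the
class over which level is required.

\paragraph{The moment.}
For $\gamma=(w,y,z)$ in the unit cube, put
\[
A_t=e^{w^\top W_t}1(Y_t\le y),\qquad B_t=1(Z_t\le z),
\]
and let $f(x)=\E[A_t|W_t=x]$ and $g(x)=\E[B_t|W_t=x]$. Define
\[
e_t(\gamma)=(A_t-f(W_t))(B_t-g(W_t)),\qquad \Delta_P(\gamma)=\E_P\,e_t(\gamma).
\]
This is the integrated moment of Song and Wei (2021), with an exponential
weight and without their density weight. Let $\|\cdot\|$ be the norm of
$H=L^2(d\gamma)$. We have $\Delta_P=\mathcal I\nu_P$, where
$\nu_P=\mu-\mu_{WY}\mu_{WZ}/\pi$, the subscripts denote marginals, and
\[
(\mathcal I\nu)(\gamma)=\int e^{w^\top x}1(y'\le y)1(z'\le z)\,
\nu(x,y',z')\,dx\,dy'\,dz' .
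\]
The operator $\mathcal I$ is injective on $L^2$, by the uniqueness theorems for
distribution functions and moment generating functions. Hence $\mathrm H_0$
holds if and only if $\Delta_P=0$. Injectivity also shows that the adjoint
$\mathcal I^*$ has dense range.

\paragraph{The approximating space.}
For large $n$, set
\[
j_0=\lceil(\log_2n)^{1/2}\rceil,\qquad
J=\lfloor\log_2n\rfloor-(d+1)j_0,\qquad D=\max_{u\in\W}d_u .
\]
For $u\in\W$ and $j\ge0$, let $V^u_j$ be the space of functions on
$[0,1]^{d_u}$ that are polynomials of degree at most $D$ on each dyadic cube of
side $2^{-j_0-j}$. Let $\Pi^u_j$ be the orthogonal projection in $L^2(dx)$ onto
$V^u_j\ominus V^u_{j-1}$, with $V^u_{-1}=\{0\}$. For $\bj=(j_u)_{u\in\W}$, put
\[
\Pi_\bj=\bigotimes_u\Pi^u_{j_u},\qquad |\bj|=\sum_ud_uj_u,\qquad
\Pi=\sum_{|\bj|\le J}\Pi_\bj .
\]
Let $\cS$ be the range of $\Pi$ and $\mathcal K(x,x')$ its kernel. The dyadic
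cubes of side $2^{-j_0}$ in $[0,1]^d$ are called \emph{coarse}. Multiplication
by a function that is constant on coarse cubes commutes with every $\Pi_\bj$.

\paragraph{The statistic.}
Let $M=\lceil\log^3n\rceil$ and $\eta=1/\log n$. From the start of the sample,
take $2M$ training blocks of length $n_1=\lfloor n/\log^4n\rfloor$, each
followed by a gap of length $\lceil\log^2n\rceil$. The remaining block $I$ has
length $n_0\sim n$. Start from $\widehat f_0=0$ and iterate
\begin{equation}\label{boost}
\widehat f_b=\widehat f_{b-1}+\frac{\eta}{n_1}\sum_{t\in\text{block }b}
\mathcal K(\cdot,W_t)\big(A_t-\widehat f_{b-1}(W_t)\big),\qquad b=1,\dots,M .
\end{equation}
Put $\widehat f=\widehat f_M$. Construct $\widehat g$ in the same way from
$B_t$ and the other $M$ training blocks. Finally, let
\[
\widehat e_t=(A_t-\widehat f(W_t))(B_t-\widehat g(W_t)),\qquad
S_n=\frac1{\sqrt{n_0}}\sum_{t\in I}\widehat e_t,\qquad CvM_n=\|S_n\|^2 .
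\]
Apart from the data, the construction uses only the dimensions of the
conditioning nodes. The oracle counterpart of $S_n$ is
$S_n^0=n_0^{-1/2}\sum_{t\in I}e_t$.

\section{Asymptotic null distributions}\label{sec:null}

Above the threshold, estimating the two regressions has no first-order effect.

\begin{theorem}\label{thm:null}
Suppose A1--A2 hold and $\sigma>1/2$. Then $\|S_n-S_n^0\|\to0$ in probability,
uniformly over $\cP$. Under each $P\in\cP$, $S_n\rightsquigarrow S_\infty$ in
$H$, where $S_\infty$ is a nonzero centered Gaussian element with covariance
kernel $\sum_{\ell\in\mathbb Z}\E[e_0(\gamma)e_\ell(\gamma')]$. Consequently
$CvM_n\rightsquigarrow\|S_\infty\|^2$.
\end{theorem}

\begin{remark}
The vector $W_t$ need not summarize the past, and the observed series need not
be Markov once the latent series are removed. The sequence $e_t$ may therefore
be serially correlated.
\end{remark}

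\section{Consistency and asymptotic local power}\label{sec:power}

Alternatives need not be smooth or follow any graph. Let $\mathcal M(K)$ be the
class of stationary laws of $\{(W_t,Y_t,Z_t)\}$ with $1/K\le\mu\le K$ and with
uniform mixing coefficients $\phi(\ell)\le Ke^{-\ell/K}$. It contains $\cP$
when $K$ is large.

\begin{theorem}\label{thm:fixed}
Under each $P\in\mathcal M(K)$, $n^{-1/2}S_n\to\Delta_P$ in probability.
\end{theorem}

Under local alternatives the statistic has the same limit as the oracle.

\begin{theorem}\label{thm:local}
Suppose A1--A2 hold and $\sigma>1/2$. Let the finite-dimensional laws of
$P_n\in\mathcal M(K)$ converge in total variation to those of $P_0\in\cP$.
Suppose that $\|\mu_n-\mu_0\|_\infty=O(n^{-1/2})$ and
$\sqrt n\,\Delta_{P_n}\to G$ in $H$. Then, under $P_n$, both $S_n$ and $S_n^0$
converge weakly to $S_\infty+G$, where $S_\infty$ is the limit under $P_0$.
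\end{theorem}

The comparison with all other tests uses a uniform version of these
alternatives. Define
\begin{align*}
\mathcal N(\delta,K)&=\{P\in\mathcal M(K):\ \|\mu-\mu_0\|_\infty\le K\delta
\text{ for some }P_0\in\cP\},\\
\mathcal A(\delta,K)&=\{P\in\mathcal N(\delta,K):\ \|\Delta_P\|\ge\delta\}.
\end{align*}
A member of $\mathcal A(\delta,K)$ perturbs a null law by an amount of order
$\delta$ and violates $\mathrm H_0$ by an amount of the same order.

\section{Bootstrap}\label{sec:boot}

Cut $I$ into consecutive blocks $I_1,I_2,\dots$ of length
$b_n=\lfloor n^{1/4}\rfloor$; the last block may be shorter. Draw independent
standard normal multipliers $\zeta_k$ and put
\[
S_n^*=\frac1{\sqrt{n_0}}\sum_k\zeta_k\sum_{t\in I_k}\widehat e_t .
\]
This is a non-overlapping version of the block multiplier scheme that Song and
Wei (2021) study by simulation. Fix $\alpha\in(0,1)$. Let $\varphi_n$ be the
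test that rejects when $CvM_n$ exceeds the conditional $(1-\alpha)$ quantile of
$\|S_n^*\|^2$.

\begin{theorem}\label{thm:boot}
The test $\varphi_n$ is consistent against every $P\in\mathcal M(K)$ that
violates $\mathrm H_0$. If A1--A2 hold and $\sigma>1/2$, the following also
hold.
\begin{enumerate}
\item[(a)] $\sup_{P\in\cP}|\E_P\varphi_n-\alpha|\to0$.
\item[(b)] Under the alternatives of Theorem \ref{thm:local}, the power tends to
$\Pr(\|S_\infty+G\|^2>c_\alpha)$, where $c_\alpha$ is the $(1-\alpha)$ quantile
of $\|S_\infty\|^2$.
\item[(c)] If $\sqrt n\,\delta_n\to\infty$ and $\delta_n=O(n^{-a})$ for some
$a>0$, then $\E_P\varphi_n\to1$ uniformly over $\mathcal A(\delta_n,K)$, for
every $K$.
\end{enumerate}
\end{theorem}

\section{Sharpness of the threshold}\label{sec:sharp}

Assumption A3 asks for a shortest walk that, between its first and last blocking
visits, passes only through $\W$ and latent nodes.

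\begin{theorem}\label{thm:lower}
Suppose A1--A3 hold and $0<\sigma<1/2$. There is a constant $K$ such that, for
every positive sequence $\delta_n=o(n^{-2\sigma/(1+2\sigma)})$ and every
sequence of tests $\psi_n$,
\[
\limsup_{n\to\infty}\Big[\inf_{P\in\mathcal A(\delta_n,K)}\E_P\psi_n
-\sup_{P\in\cP}\E_P\psi_n\Big]\le0 .
\]
\end{theorem}

Call $\mathrm H_0$ \emph{root-$n$ testable} in $\cP$ if some test has
asymptotic level $\alpha$ uniformly over $\cP$ and has property (c) of Theorem
\ref{thm:boot}. Since $2\sigma/(1+2\sigma)<1/2$ when $\sigma<1/2$, Theorems
\ref{thm:boot} and \ref{thm:lower} give the main result.

\begin{corollary}\label{main}
Suppose A1--A2 hold. If $\sigma>1/2$, then $\mathrm H_0$ is root-$n$ testable
in $\cP$, by the same test for all graphs and exponents. If $0<\sigma<1/2$,
then $\mathrm H_0$ is not root-$n$ testable whenever A3 holds, and in
particular in each of the following cases.
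\begin{enumerate}
\item[(i)] The data are independent draws from a Bayesian network, with any
hidden nodes; that is, $p=0$ and $\W,\Y,\Z$ lie in one period.
\item[(ii)] No series is latent, and $\W\cup\Y\cup\Z$ consists of all nodes in a
time window that starts at least $p(2+1/c_0)$ periods before every node of
$\Y$. Here $c_0$ is the smallest weight of an arrow end.
\item[(iii)] Some shortest admissible walk has only one blocking visit.
\end{enumerate}
\end{corollary}

\section{Applications to standard hypotheses}\label{sec:ex}

In this section every node has dimension $m$, every innovation has exponent
$r$, and every other exponent equals $s$. The letters $Y_t$ and $Z_t$ denote
single nodes. Assumption A3 holds in each example, so each threshold is sharp.

\paragraph{Instantaneous non-causality.}
Let $Y_t$ and $Z_t$ both have the parent set $W_t$. This is the null hypothesis
of Song and Wei (2021). An admissible walk must leave $Y_t$ and enter $Z_t$
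through a parent, and it pays $s/m$ each time. A fork pays nothing more. Thus
$\sigma=2s/m$, and the threshold is $s=m/4$ for any number of lags. When $W_t$
is a single node, this recovers \eqref{robins}.

\paragraph{Granger non-causality at any horizon.}
Let $Y$ depend on its own $p$ lags, and let $Z$ depend on $p$ lags of both
series. For a fixed $\tau\ge1$, consider
$Y_{t+\tau}\bot Z_t\,|\,Y_t,\dots,Y_{t-p+1}$. When an admissible walk leaves
$\{Y_{t+1},Y_{t+2},\dots\}$ for the last time, it enters $\W$ at the tail of an
arrow. The cheapest continuations are
$Y_{t+1}\leftarrow Y_t\leftarrow Y_{t-p}\to Z_t$ and, if $p\ge2$,
$Y_{t+1}\leftarrow Y_{t-1}\to Z_t$. Therefore
\begin{equation}\label{granger}
\sigma=\frac{r+s}{m}\quad(p=1),\qquad
\sigma=\frac{s+\min(r,s)}{m}\quad(p\ge2).
\end{equation}
With one lag, smooth innovations can replace smoothness of the dynamics. With
two or more lags they cannot.

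\paragraph{Markov order.}
For a chain of order $p$, consider
$Y_t\bot Y_{t-p-1}\,|\,Y_{t-1},\dots,Y_{t-p}$. Formula \eqref{granger} holds
again. The relevant walks are $Y_t\leftarrow Y_{t-1}\leftarrow Y_{t-p-1}$ and,
if $p\ge2$, $Y_t\leftarrow Y_{t-2}\to Y_{t-1}\leftarrow Y_{t-p-1}$.

\paragraph{Partial dependence at a long lag.}
For a first-order chain, consider
$Y_t\bot Y_{t-k-1}\,|\,Y_{t-1},\dots,Y_{t-k}$. This is the nonparametric
analogue of a vanishing partial autocorrelation. Every admissible walk crosses
all $k$ conditioning nodes, so
\[
\sigma=k(r+s)/m .
\]
The two regressions have exponents $s$ and $r$ for every $k$, but the threshold
is $r+s=m/(2k)$. The required smoothness decreases as the dimension of the
conditioning vector increases.

\section{Conclusion}

For Markov systems with mixed H\"older densities bounded away from zero, a
weighted form of d-separation gives a sufficient condition for testing
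conditional independence at the parametric rate. One test achieves that rate in
every graph with $\sigma>1/2$, and under A3 the threshold cannot be lowered.
The results do not settle the boundary $\sigma=1/2$, the exact rate below it,
or the threshold when A3 fails. The constants in the procedure are chosen for
the asymptotic argument, and no claim is made about small samples.

\appendix
\section{Assumptions}

Write an exponent as $s=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$. An
\emph{$s$-functional} is one of the maps
\[
F\mapsto\partial^{\mathbf k}F(x)\quad(|\mathbf k|_1\le k),\qquad
F\mapsto\frac{\partial^{\mathbf k}F(x)-\partial^{\mathbf k}F(x')}{|x-x'|^\beta}
\quad(|\mathbf k|_1=k).
\]
Let $F$ have vector arguments $x_u$ with exponents $s_u$, and let the
corresponding mixed derivatives be continuous. The \emph{mixed H\"older norm}
of $F$ is the supremum of the absolute values obtained by applying one
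$s_u$-functional in each argument. For one argument this is the usual H\"older
norm. By the Leibniz and chain rules, bounded sets for these norms remain
bounded under products, under reciprocals of functions bounded away from zero,
under lowering the exponents, and under fixing or integrating out arguments.

\begin{itemize}
\item[A1] The process is stationary. Given all earlier nodes, $X_v$ has density
$q_v(x_v\mid x_{\mathrm{pa}(v)})$. The functions $q_v$ and the exponents
$s(v,u)>0$ are invariant under time shifts.
\item[A2] For a constant $\Lambda>1$, each $q_v$ is at least $1/\Lambda$ and has
mixed H\"older norm at most $\Lambda$, with exponent $s(v,u)$ in $x_u$.
\item[A3] Some admissible walk of length $\sigma$ visits only latent nodes and
nodes of $\W$ between its first and last blocking visits.
\end{itemize}

\noindent\textbf{Remark on A1--A2.}
The vector of the last $p$ periods is a Markov chain that satisfies Doeblin's
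condition. Its stationary law is therefore unique. Convergence to that law in
total variation and the decay of $\phi(\ell)$ are both geometric, uniformly
over $\cP$.

\medskip\noindent\textbf{Remark on A2.}
Smoothness is isotropic within a node and mixed across nodes. This is stronger
than smoothness in each node separately. The norm is finite, for example, if
$q_v$ is a $C^\infty$ function of features $h_u(x_u)$, where $h_u$ is H\"older
with exponent $s(v,u)$.

\medskip\noindent\textbf{Remark on A3.}
This assumption is used only for the lower bound. An observed node outside $\W$
would allow the two parts of the walk on either side of it to be examined
separately.

\section{Technical Lemmas}

The constants $c,C>0$ may change from line to line. They do not depend on $n$,
on $\gamma$, or on the law within the class considered. The norm and inner
product of $L^2(dx)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$.

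The first lemma places the factors of $\mu$ and the conditioning nodes on an
interval. A factor is smoother in a node the further apart the two are placed.

\begin{lemma}\label{factor}
Let $0<\theta<\min(\sigma,1)$. There are levels
$0=\theta_0<\dots<\theta_R=\theta$, numbers $\lambda_u\in[0,\theta]$ for
$u\in\W$, and exponents $s_{k,u}$ with
\[
d_u|\lambda_u-\theta_k|<s_{k,u}\le D+1,
\]
such that every $P\in\cP$ satisfies
\[
\mu(x,y,z)=F_0(x,y)\,F_1(x)\cdots F_{R-1}(x)\,F_R(x,z).
\]
Here $c\le F_k\le C$, and $F_k$ has mixed H\"older norm at most $C$ in $x$, with
exponents $(s_{k,u})_{u\in\W}$, uniformly in $y$ and $z$.
\end{lemma}

\begin{proof}
Let $\mathrm{An}$ consist of $\W\cup\Y\cup\Z$ and its ancestors. Form the
bipartite graph whose vertices are the variables $x_u$ and the equations $q_v$,
for $u,v\in\mathrm{An}$. Join $q_v$ to each of its arguments $x_u$. Give that
edge length $s(v,u)/d_u$ if $u\in\W$, and length zero otherwise. Let
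$\mathrm{dist}$ be the distance from the variables in $\Y$.

We claim that $\mathrm{dist}\ge\sigma$ on $\Z$. Take a simple path from $\Y$ to
$\Z$ in the bipartite graph. Replace each piece $x_u,q_v,x_{u'}$ by $u\to u'$ if
$v=u'$, by $u\leftarrow u'$ if $v=u$, and by $u\to v\leftarrow u'$ otherwise.
Because the path is simple, its variables become non-colliders. The resulting
walk has the same length, and its colliders lie in $\mathrm{An}$.

Suppose some collider is not in $\W$. Take a shortest directed path from it to
$\W\cup\Y\cup\Z$. If this path ends in $\W$, insert a trip along it and back.
If it ends in $\Y$, use it in place of the part of the walk before the collider.
If it ends in $\Z$, use it in place of the part after the collider. Each
operation reduces the number of colliders outside $\W$ and adds no blocking
visit. We end with an admissible walk, which proves the claim.

Choose $\vartheta\in(0,1)$ with $\vartheta\sigma\ge\theta$, and put
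$\lambda=\min(\vartheta\,\mathrm{dist},\theta)$. This function takes finitely
many values, which we call $\theta_0,\dots,\theta_R$. Put
$\lambda_u=\lambda(x_u)$ and $\mathcal V_k=\{v:\lambda(q_v)=\theta_k\}$. Let
$s_{k,u}$ be the minimum of $D+1$ and the exponents $s(v,u)$ of those
$v\in\mathcal V_k$ that have $u$ as an argument. The required strict inequality
holds because $\vartheta<1$ and $d_u\theta<D+1$.

A variable outside $\W$ occurs only in equations of its own level. Choose a
time $t_0$ before all nodes of $\W\cup\Y\cup\Z$. The parts of the sets
$\mathcal V_k$ up to time $t_0$ are disjoint, and each is closed under taking
parents. They are therefore mutually independent. This is clear if the
recursion is started from constants at a finite time, and it persists as the
starting time tends to $-\infty$.

Given the past up to $t_0$, the finitely many later nodes of $\mathrm{An}$ have
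density $\prod_v q_v$. Define $F_k$ by multiplying those $q_v$ with
$v\in\mathcal V_k$ later than $t_0$, integrating out their variables later than
$t_0$ and outside $\W\cup\Y\cup\Z$, and averaging over the past. Independence
gives the factorization. The variables of $\Y$ have level $0$, and those of
$\Z$ have level $\theta$. The bounds follow from A2.
\end{proof}

For $\mathbf t=(t_u)_{u\in\W}$, define
\[
\|U\|_{\mathbf t}^2=\sum_\bj4^{\sum_ut_uj_u}\|\Pi_\bj U\|_2^2 .
\]
Let $\bar F$ be the function that equals, on each coarse cube, the value of $F$
at its center.

\begin{lemma}\label{mult}
Let $|t_u|<s_u\le D+1$ for all $u$, and let $F$ have bounded mixed H\"older norm
with exponents $(s_u)$. Then
\[
\|(F-\bar F)U\|_{\mathbf t}\le C2^{-cj_0}\|U\|_{\mathbf t},\qquad
\|F\|_{\mathbf t}\le C .
\]
\end{lemma}

\begin{proof}
We first show that every $G\in\bigotimes_uV^u_{i_u}$ satisfies
\begin{equation}\label{poly}
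\|GU\|_{\mathbf t}\le C\|G\|_\infty\,2^{\sum_u|t_u|i_u}\,\|U\|_{\mathbf t}.
\end{equation}
Replace the weight $2^{t_uj_u}$ by $2^{t_u(j_u-i_u)_+}$ for each $u$. This
changes operator norms by a factor of at most $2^{\sum_u|t_u|i_u}$. The new
squared norm is a sum over the boxes on which $G$ is a polynomial. Rescale such
a box to the unit box. The norm becomes $\|\cdot\|_{\mathbf t}$ with $j_0=0$,
and the coefficients of $G$ are at most $C\|G\|_\infty$.

By the tensor structure, it now suffices to bound multiplication by one
monomial $Q$ in one node. Let $j>k$ and $U\in V^u_k$. On each cube of side
$2^{-k}$, the function $QU$ is a polynomial of bounded degree. Taylor's formula
and scaling give $\|\Pi^u_j(QU)\|_2\le C2^{-(D+1)(j-k)}\|U\|_2$. Taking adjoints,
the operator $\Pi^u_jQ\Pi^u_k$ has norm at most $C2^{-(D+1)|j-k|}$ for all
$j,k$. Since $|t_u|<D+1$, Schur's test gives \eqref{poly}.

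For $i\ge1$, the operator $\Pi^u_i$ acts separately on cubes of side
$2^{1-j_0-i}$. It is bounded on $L^\infty$ and annihilates polynomials of degree
$D$. Applying Taylor's formula in one argument after another gives
\[
\|\Pi_\bi F\|_\infty\le C\prod_{u:\,i_u\ge1}2^{-s_u(j_0+i_u)} .
\]
Moreover, $\Pi_\bi\bar F=0$ for $\bi\ne0$, and
$\|F-\bar F\|_\infty\le C2^{-cj_0}$. Thus
$\|\Pi_\bi(F-\bar F)\|_\infty\le C2^{-cj_0}2^{-\sum_us_ui_u}$ for every $\bi$.
Apply \eqref{poly} and sum over $\bi$ to obtain the first assertion. The second
follows by taking $U=1$, since $\|\bar F\|_{\mathbf t}=\|\bar F\|_2$.
\end{proof}

Let $f_\cS$ and $g_\cS$ be the projections of $f$ and $g$ onto $\cS$ in
$L^2(\pi)$. The bias of the statistic is
\[
r_P(\gamma)=\int(f-f_\cS)(g-g_\cS)\,\pi=\int(f-f_\cS)\,g\,\pi .
\]
The next lemma is the central estimate. Its bound can be much smaller than the
product of the two approximation errors.

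\begin{lemma}\label{bias}
Let $0<\theta<\min(\sigma,1)$. For large $n$,
$|r_P(\gamma)|\le C2^{-\theta J}$ for all $P\in\cP$ and all $\gamma$.
\end{lemma}

\begin{proof}
Use Lemma \ref{factor}. Put $\pi_0=\int F_0\,dy$, $\pi_R=\int F_R\,dz$, and
$\pi_k=F_k$ otherwise, so that $\pi=\prod_k\pi_k$. The function $f$ depends only
on $F_0$ and has bounded mixed norm with exponents $(s_{0,u})$. The function $g$
depends only on $F_R$ and has bounded mixed norm with exponents $(s_{R,u})$.

Let $\mathbf t_k=(d_u(\lambda_u-\theta_k))_u$ and
$[U]_k=2^{\theta_kJ}\|U\|_{\mathbf t_k}$. Explicitly,
\[
[U]_k^2=\sum_\bj4^{\sum_ud_u\lambda_uj_u+\theta_k(J-|\bj|)}\|\Pi_\bj U\|_2^2 .
\]
The weights decrease with $k$ when $|\bj|>J$, and they are nondecreasing in $k$
when $|\bj|\le J$. With $\Pi^\perp=1-\Pi$, this gives
\begin{equation}\label{mono}
[\Pi^\perp U]_k\le[U]_i\quad(i\le k),\qquad [\Pi U]_k\le[U]_i\quad(i\ge k).
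\end{equation}
Write $\pi_k/\bar\pi_k=1+E_k$. By Lemma \ref{mult},
$[E_kU]_k\le\varepsilon_n[U]_k$ with $\varepsilon_n=C2^{-cj_0}\to0$.

Define
\[
U_0=f-f_\cS,\qquad U_{k+1}=(1+E_k)U_k\quad(0\le k\le R).
\]Then $U_{R+1}=(f-f_\cS)\pi/\prod_k\bar\pi_k$. This recursion has one boundary
condition at each end:
\[
\Pi^\perp U_0=\Pi^\perp f,\qquad \Pi U_{R+1}=0 .
\]
The first holds because $f_\cS\in\cS$. The second is the system of normal
equations, since $\prod_k\bar\pi_k$ commutes with $\Pi$. Solving forwards for
the part outside $\cS$ and backwards for the part in $\cS$ gives
\[
U_k=\Pi^\perp f+\sum_{i<k}\Pi^\perp(E_iU_i)-\sum_{i=k}^R\Pi(E_iU_i).
\]

Let $\Theta=\max_{k\le R}[U_k]_k$. It is finite, because $[U_0]_0<\infty$ and
finiteness of $[U]_k$ implies finiteness of $[U]_{k+1}$. By \eqref{mono},
\[
\Theta\le[f]_0+(R+1)\varepsilon_n\Theta .
\]
Lemma \ref{mult} gives $[f]_0\le C$, so $\Theta\le C$ for large $n$. Hence
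$[U_{R+1}]_R\le C$. Lemma \ref{mult} also gives $\|g\|_{-\mathbf t_R}\le C$. By
Cauchy--Schwarz,
\[
|r_P|=\Big|\Big\langle U_{R+1}\prod_k\bar\pi_k,\ g\Big\rangle\Big|
\le C\|U_{R+1}\|_{\mathbf t_R}\|g\|_{-\mathbf t_R}\le C2^{-\theta J}.\qedhere
\]
\end{proof}

\section{Main Proofs}

We use three standard facts about laws in $\mathcal M(K)$. Let $U_t$ be a fixed
function of $(W_t,Y_t,Z_t)$.
\begin{itemize}
\item[(F1)] Square-integrable variables $U,V$ that are measurable with respect
to time sets $\ell$ apart, one before the other, satisfy
$|\mathrm{Cov}(U,V)|\le2\{\phi(\ell)\E U^2\,\E V^2\}^{1/2}$. Hence
$\mathrm{Var}(\sum_{t\le m}U_t)\le Cm\,\E U_1^2$.
\item[(F2)] If $|U_t|\le1$ and $\E U_t=0$, then $\E(\sum_{t\le m}U_t)^4\le Cm^2$.
\item[(F3)] The joint law of $k$ blocks separated by gaps of length $\ell$ is
within $k\phi(\ell)$, in total variation, of the product of their laws.
\end{itemize}
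For (F1) and (F2), see Billingsley (1968, Section 20). Fact (F3) follows from
the definition of $\phi$ by induction.

By (F3), we may assume that the training blocks and $I$ are independent. This
changes all probabilities by $o(1)$, uniformly. Let $\mathcal D$ denote the
training data. The symbol $\ell_n$ denotes a factor at most $C\log^Cn$, so that
$\ell_n2^{-cj_0}\to0$ for every $c>0$.

\begin{lemma}\label{fit}
Let $0<\theta<\min(\sigma,1)$ and $0\le\delta_n=O(n^{-a})$ with $a>0$. Uniformly
over $\mathcal N(\delta_n,K)$, for $t\in I$,
\[
\E\|\widehat e_t-e_t\|^2=o(1),\qquad
\E\big\|\E[\widehat e_t|\mathcal D]-\Delta_P\big\|^2
=o(n^{-1}+n^{-2\theta}+\delta_n^2).
\]
\end{lemma}

\begin{proof}
All bounds below hold for each $\gamma$, uniformly, and can then be integrated.

\emph{Step 1: the bias.}
Mark the objects of the nearby null law $P_0$ by a superscript $0$. The
differences $f-f^0$, $g-g^0$ and $\pi-\pi^0$ are $O(\delta_n)$ in supremum norm.
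Put $\rho=f^0-f^0_\cS$. Comparison with $\bar f^0\in\cS$ gives
$\|\rho\|_2\le C2^{-cj_0}$.

For $U\in\cS$ we have $\int\rho U\pi=\int\rho U(\pi-\pi^0)$. The $L^2(\pi)$
projection of $\rho$ onto $\cS$ therefore has norm $O(\delta_n)$, and so
$\|f-f_\cS-\rho\|_2\le C\delta_n$. The same holds for $g$. Expanding the product
gives $r_P=r_{P_0}+o(\delta_n)$. Since $2^J=n^{1-o(1)}$, Lemma \ref{bias},
applied with a slightly larger $\theta$, yields
\begin{equation}\label{rP}
r_P=o(n^{-\theta}+\delta_n),\qquad
\|f-f_\cS\|_2+\|g-g_\cS\|_2\le C2^{-cj_0}.
\end{equation}

\emph{Step 2: the recursion.}
Each $\Pi_\bj$ is bounded on $L^\infty$, and its kernel is at most
$C2^{dj_0+|\bj|}$ on the diagonal. Hence
\[
\sup_x\int|\mathcal K(x,x')|\,dx'\le\ell_n,\qquad
\int\mathcal K(x,x')^2dx'=\mathcal K(x,x)\le\ell_n2^{-j_0}n .
\]
Put $h_b=\widehat f_b-f_\cS$ and $Th=\Pi(\pi h)$. The normal equations turn
\eqref{boost} into
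\begin{equation}\label{rec}
h_b=(1-\eta T)h_{b-1}+\eta\,\omega_b ,
\end{equation}
where $\omega_b$ is the block average in \eqref{boost}, centered conditionally
on the earlier blocks. On $\cS$, the operator $1-\eta T$ is self-adjoint and has
$L^2$ norm at most $1-c\eta$.

For a random function $h$, put $|h|_*^2=\sup_x\E h(x)^2$. For $h\in\cS$,
\[
(1-\eta T)h=(1-\eta\bar\pi^0)h-\eta\,\Pi\big((\pi-\bar\pi^0)h\big).
\]
Since $\ell_n\|\pi-\bar\pi^0\|_\infty\to0$, Minkowski's inequality gives
$|(1-\eta T)h|_*\le(1-c\eta)|h|_*$. Apply this to the identity
$f_\cS=(1-\eta T)f_\cS+\eta\Pi(\pi f)$ to get $\|f_\cS\|_\infty\le\ell_n$.

By (F1), $|\omega_b|_*\le\ell_n2^{-j_0/2}(1+|h_{b-1}|_*)$. Therefore
\[
|h_b|_*\le(1-c\eta)|h_{b-1}|_*+\eta\,\ell_n2^{-j_0/2}.
\]
As $(1-c\eta)^M\le e^{-c\log^2n}$, we obtain
\begin{equation}\label{hb}
\max_b|\widehat f_b|_*\le\ell_n,\qquad |h_M|_*\le\ell_n2^{-j_0/2}.
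\end{equation}
For nonrandom $U\in\cS$, (F1) and \eqref{hb} give, with $t$ in block $b$,
\[
\E\langle\omega_b,U\rangle^2\le\frac C{n_1}\,
\E\big[U(W_t)^2(A_t-\widehat f_{b-1}(W_t))^2\big]\le\frac{\ell_n}n\|U\|_2^2 .
\]
Iterating \eqref{rec} then shows that
$\E\langle h_M,U\rangle^2\le\ell_nn^{-1}\|U\|_2^2$.

\emph{Step 3: conclusion.}
Let $h'=\widehat g-g_\cS$. It satisfies the same bounds as $h_M$ and is
independent of it. The normal equations give
\[
\E[\widehat e_t|\mathcal D]=\Delta_P+r_P+\langle h_M,Th'\rangle .
\]
By Step 2, $\E\langle h_M,Th'\rangle^2\le\ell_n2^{-j_0}n^{-1}=o(n^{-1})$.
Together with \eqref{rP}, this proves the second assertion.

For the first assertion, \eqref{rP} and \eqref{hb} give
$\E\|\widehat f-f\|_2^2+\E\|\widehat g-g\|_2^2\le\ell_n2^{-cj_0}$. By
independence,
\[
\E\int(\widehat f-f)^2(\widehat g-g)^2\pi
\le C\,|\widehat g-g|_*^2\;\E\|\widehat f-f\|_2^2\to0 .
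\]
Expanding $\widehat e_t-e_t$ completes the proof.
\end{proof}

Let $S_n^{0*}$ be $S_n^*$ with $\widehat e_t$ replaced by $e_t-\Delta_P$. If
$\sigma>1/2$, take $\theta>1/2$ in Lemma \ref{fit}, and apply (F1) conditionally
on $\mathcal D$. Since $\|\Delta_P\|\le C\delta_n$ on $\mathcal N(\delta_n,K)$,
we obtain, uniformly over that class,
\begin{equation}\label{key}
\E\|S_n-S_n^0\|^2=o(1+n\delta_n^2),\qquad
\E\|S_n^*-S_n^{0*}\|^2=o(1)+O(b_n\delta_n^2).
\end{equation}

\begin{lemma}\label{clt}
Let the finite-dimensional laws of $P_n\in\mathcal M(K)$ converge in total
variation to those of $P_0\in\cP$. Under $P_n$,
$S_n^0-\sqrt{n_0}\,\Delta_{P_n}\rightsquigarrow S_\infty$. The conditional law
of $S_n^{0*}$ converges weakly to the same limit, in probability. The limit is
not zero.
\end{lemma}

\begin{proof}
The functions $\gamma\mapsto e^{w^\top x}1(y'\le y)1(z'\le z)$, indexed by
$(x,y',z')$, form a compact subset of $H$. Every $e_t$ lies in four times its
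closed absolutely convex hull, which is also compact. By (F1), the projections
of both centered sums onto the tail of an orthonormal basis have uniformly
small second moments. It therefore suffices to consider
$U_t=\langle e_t-\Delta_{P_n},\psi\rangle_H$ for fixed $\psi\in H$.

These variables are bounded. Each autocovariance converges to its value under
$P_0$, and (F1) dominates the autocovariances by a geometric sequence. Split $I$
into blocks of length $\lfloor n^{1/2}\rfloor$ separated by gaps of length
$\lceil\log^2n\rceil$. The gaps are negligible by (F1). The blocks may be taken
independent by (F3), and they satisfy Lyapunov's condition by (F2). This proves
the first convergence.

The bootstrap sum is conditionally Gaussian with variance
$n_0^{-1}\sum_k(\sum_{t\in I_k}U_t)^2$. The mean of this quantity tends to the
long-run variance. Its variance is $O(b_n/n)$, by (F1) and (F2). This proves the
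second convergence.

Suppose that $S_\infty=0$. For $h\in L^2$, put
\[
\mathcal Rh=\iint h(W_t,y,z)\,(\delta_{Y_t}-P_{Y|W_t})(dy)\,
(\delta_{Z_t}-P_{Z|W_t})(dz),
\]
where $\delta_{Y_t}$ and $\delta_{Z_t}$ are point masses. The map $\mathcal R$
is bounded on $L^2$, and $\langle e_t,\psi\rangle_H=\mathcal R\mathcal I^*\psi$.
Since $\mathcal I^*$ has dense range, (F1) shows that $\mathcal Rh$ has zero
long-run variance for every $h$.

Take $h_k=\exp\{\mathrm ik(y^{(1)}+z^{(1)})\}$, using one coordinate of each
vector. By the Riemann--Lebesgue lemma, $\mathcal Rh_k-h_k\to0$ in $L^2$ as
$k\to\infty$. The mean of $h_k$ and its autocovariances at nonzero lags also
tend to zero. Indeed, for $\ell>0$, the earliest coordinate in
$Y_0^{(1)}+Z_0^{(1)}-Y_\ell^{(1)}-Z_\ell^{(1)}$ does not cancel, so this
variable has a density. By (F1) and dominated convergence, the long-run
variance of $\mathcal Rh_k$ tends to one. This is a contradiction.
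\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:null} and \ref{thm:local}]
Apply \eqref{key} with $\delta_n=O(n^{-1/2})$, and then Lemma \ref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Recursion \eqref{rec} and its $L^2$ contraction need only $1/K\le\pi\le K$. By
(F1),
\[
\E\|\omega_b\|_2^2\le\ell_n2^{-j_0}\big(1+\E\|h_{b-1}\|_2^2\big).
\]
Thus $\E\|h_M\|_2^2\to0$. Also $f_\cS\to f$ in $L^2$, because $\cS$ contains all
functions that are constant on coarse cubes. The same holds for $g$. The
residual product $\widehat e_t$ is a function of $(w,y)$ times a function of
$z$. Dominated convergence and Cauchy--Schwarz therefore give
$\E\|\widehat e_t-e_t\|\to0$. Finally, $n_0^{-1}\sum_{t\in I}e_t\to\Delta_P$ by
(F1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Let $\E^*$ denote expectation given the data. By Markov's inequality, the
critical value is at most $\E^*\|S_n^*\|^2/\alpha$. Under a fixed alternative,
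the preceding proof gives
\[
(\E^*\|S_n^*\|^2)^{1/2}\le C\sqrt{b_n}
+n_0^{-1/2}\sum_{t\in I}\|\widehat e_t-e_t\|=o_P(\sqrt n).
\]
Consistency now follows from Theorem \ref{thm:fixed}.

For (a), take any sequence $P_n\in\cP$. By the Arzel\`a--Ascoli theorem, along a
subsequence the densities $q_v$ converge uniformly to those of some
$P_0\in\cP$. Uniform geometric ergodicity gives convergence of the
finite-dimensional laws in total variation. Apply \eqref{key} and Lemma
\ref{clt}. The variable $\|S_\infty\|^2$ is a nontrivial weighted sum of
independent $\chi^2_1$ variables, so its distribution function is continuous and
strictly increasing on $(0,\infty)$. The critical value therefore tends to
$c_\alpha$ in probability, and the rejection probability tends to $\alpha$. This
proves (a). The same argument, applied to the sequence in Theorem
\ref{thm:local}, proves (b).

For (c), \eqref{key} and (F1) give
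$\|S_n\|\ge\sqrt n\,\delta_n(1-o_P(1))$ and
$\E\|S_n^*\|^2=O(1+b_n\delta_n^2)=o(n\delta_n^2)$. Both bounds are uniform over
$\mathcal A(\delta_n,K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $v_0,\dots,v_L$ be the walk in A3. Let $\mathcal B$ be its set of blocking
visits, and put $\mathcal U=\{v_i:i\in\mathcal B\}$. A small constant
$\epsilon>0$ is fixed below, and $N=N_n\to\infty$ is chosen in Step 4.

\emph{Step 1: coordinates.}
Cut the cube of every node along its first coordinate into equal slabs, indexed
by $(\xi,o)\in\{\pm1\}^{L+1}\times\mathcal U$. Let $x'$ be the location of $x$
within its slab, rescaled to the unit cube. Call $\xi=(\xi_0,\dots,\xi_L)$ the
\emph{signs} of the node and $(o,x')$ its \emph{position}. Under the uniform
law, $\xi$, $o$ and $x'$ are independent and uniform.

In each dimension, fix a nonzero $C^\infty$ function $0\le\chi\le1$ with compact
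support in the open unit cube. For each visit $i$, define a function on the cube
of $v_i$ by
\[
a_i(x)=\xi_i\,\chi(x')\quad(i\notin\mathcal B),\qquad
a_i(x)=\xi_i\,1(o=v_i)\sum_j\kappa_{ij}\,\chi(N_ix'-j)\quad(i\in\mathcal B).
\]
Here $N_i=\lceil N^{1/d_{v_i}}\rceil$, and $j$ runs over the cells
$\{0,\dots,N_i-1\}^{d_{v_i}}$, of which there are at least $N$. The numbers
$\kappa_{ij}=\pm1$ are called \emph{keys}. For a fixed exponent $s$, the
H\"older norm of $a_i$ is at most $CN^{s/d_{v_i}}$ if $i\in\mathcal B$, and at
most $C$ otherwise.

\emph{Step 2: the null laws.}
Cut the walk at its interior non-colliders, which we call \emph{junctions}.
Each resulting \emph{segment} $T$ is either one arrow or two arrows meeting at a
collider. It therefore has one head visit, at a node $v(T)$. No visit is the
head of two segments. For $\tau\in\mathbb Z$, put
\[
\Phi_{T,\tau}=c_T\prod_{i\in T}a_i(x_{v_i+\tau}),\qquad
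c_T=\epsilon\prod_{i\in T\cap\mathcal B}N^{-s(v(T),v_i)/d_{v_i}} .
\]
By the definition of length, $\prod_Tc_T$ is a fixed power of $\epsilon$ times
$N^{-\sigma}$. Define
\[
q_v=\prod_{(T,\tau):\ v(T)+\tau=v}(1+\Phi_{T,\tau}).
\]
Different factors of $q_v$ use different signs of $x_v$, so $q_v$ is a density.
The mixed norm of $q_v-1$ is at most $C\epsilon$, uniformly in $N$ and the keys.
For small $\epsilon$, these densities define a law $P_\kappa\in\cP$.

Call the vector $(\xi_i(X_{v_i+\tau}))_{0\le i\le L}$ \emph{copy} $\tau$.
Generating the process node by node shows that the positions are independent
and uniform. Given all positions, the copies are independent, and copy $\tau$
has density $\prod_T(1+\Phi_{T,\tau})$ with respect to uniform signs. Signs that
belong to no copy are independent and uniform.

\emph{Step 3: the alternatives.}
Let $\cT$ consist of the segments from the one that ends at the first blocking
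visit through the one that begins at the last. By A3, each junction between two
segments of $\cT$ is blocking or latent. Also $\prod_{T\in\cT}c_T\le N^{-\sigma}$.

Let $T_1$ be the first segment of $\cT$. Let $P^-_\kappa\in\cP$ be obtained from
$P_\kappa$ by reversing the sign of $c_{T_1}$. Define $Q_\kappa$ by keeping the
description in Step 2 but giving each copy the density
\begin{equation}\label{alt}
\prod_{T\notin\cT}(1+\Phi_T)\Big[(1-\Phi_{T_1})
\prod_{T\in\cT\setminus\{T_1\}}(1+\Phi_T)+2\prod_{T\in\cT}\Phi_T\Big],
\end{equation}
where $\tau$ is suppressed. This is positive for small $\epsilon$. It averages
to one, because every nonempty product of distinct $\Phi_T$ contains some sign
exactly once.

The process $Q_\kappa$ is stationary and has a fixed finite range of dependence.
The ratio of its copy densities to those of $P^-_\kappa$ is $1+O(N^{-\sigma})$.
Only a bounded number of copies meet $\W\cup\Y\cup\Z$. Hence the two densities
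$\mu$ differ by $O(N^{-\sigma})$ in supremum norm, and
$\|\nu_{Q_\kappa}\|_\infty\le CN^{-\sigma}$.

\emph{Step 4: the size of the departure.}
Evaluate every $a_i$ at $X_{v_i}$, and let $\Omega$ be the product of the $a_i$
over the colliders. Then $\Omega$, $a_0$ and $a_L$ are functions of $W_0$, $Y_0$
and $Z_0$ respectively. They depend on neither $N$ nor the keys.

Under $P^-_\kappa$, the conditional means $m_0=\E[a_0|W_0]$ and
$m_L=\E[a_L|W_0]$ tend to zero uniformly as $N\to\infty$. To see this, delete
from copy $0$ the factors whose segments contain a blocking visit. This changes
its density by a factor $1+o(1)$. Now reverse the signs of visit $0$ and of all
junctions before the first blocking visit. This preserves the modified law and
$W_0$, and it reverses $a_0$. The argument for $a_L$ is symmetric.

The conditional means under $Q_\kappa$ differ from $m_0$ and $m_L$ by
$O(N^{-\sigma})$, and $P^-_\kappa$ satisfies $\mathrm H_0$. Therefore
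\begin{align*}
\int\Omega\,a_0a_L\,\nu_{Q_\kappa}
&=(\E_{Q_\kappa}-\E_{P^-_\kappa})\big[\Omega(a_0-m_0)(a_L-m_L)\big]
+O(N^{-2\sigma})\\
&=(\E_{Q_\kappa}-\E_{P^-_\kappa})[\Omega\,a_0a_L]+o(N^{-\sigma})\\
&=2\Big(\prod_Tc_T\Big)\,\E\prod_{i=0}^La_i^2+o(N^{-\sigma}).
\end{align*}
The last equality holds because only the product over all segments survives
averaging over the signs. The last expectation involves only positions. It
factors over the distinct nodes of the walk, and each factor has a positive
limit as $N\to\infty$. The integral is thus at least $cN^{-\sigma}$.

Since $\mathcal I^*$ has dense range, we can approximate $\Omega a_0a_L$ in
$L^2$ by $\mathcal I^*\psi$ for a fixed $\psi\in H$. Because
$\|\nu_{Q_\kappa}\|_\infty\le CN^{-\sigma}$, a sufficiently close approximation
gives $\langle\Delta_{Q_\kappa},\psi\rangle_H\ge cN^{-\sigma}/2$. So
$\|\Delta_{Q_\kappa}\|\ge c_1N^{-\sigma}$ for some $c_1>0$, for all keys and all
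large $N$.

Choose $N$ by $c_1N^{-\sigma}=\delta_n$. Then
$Q_\kappa\in\mathcal A(\delta_n,K)$ for a fixed $K$ and all large $n$. The
assumptions on $\delta_n$ and $\sigma$ imply
\begin{equation}\label{N}
n/N\to0,\qquad n^2N^{-1-2\sigma}\to0 .
\end{equation}

\emph{Step 5: comparison on one cluster.}
Draw the keys independently and uniformly. Let $\bar P$ and $\bar Q$ be the
resulting mixtures of $P_\kappa$ and $Q_\kappa$. The observed nodes meet
$n'\le n+C$ copies. Enlarge the data by revealing all positions, all signs
outside copies, and all signs in these $n'$ copies except those at latent
junctions inside $\cT$. Call the excepted signs and the keys \emph{hidden}. The
positions have the same law under both mixtures, and we condition on them.

Join two copies $\tau$ and $\tau'$ if, for some $u\in\mathcal U$, the nodes
$u+\tau$ and $u+\tau'$ both have $o=u$ and lie in the same cell. Different
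connected clusters use different keys. They are therefore independent under
both mixtures.

Fix a cluster of $k$ copies. The factors with $T\notin\cT$ contain nothing
hidden and are common to $P_\kappa$, $P^-_\kappa$ and $Q_\kappa$. Let $\Gamma$,
$\Gamma^-$ and $\Gamma^Q$ be the products of the remaining factors over the
cluster, under these three laws, averaged over the hidden variables. Then
$\Gamma\ge C^{-k}$, and \eqref{alt} gives
$|\Gamma^Q-\Gamma^-|\le C^kN^{-\sigma}$.

Expand $\Gamma$ into monomials in the $\Phi_{T,\tau}$. Let $k_T$ be the number of
factors of type $T$ in a monomial. Reversing all hidden variables at the
junction of adjacent segments $T,T'\in\cT$ multiplies the monomial by
$(-1)^{k_T+k_{T'}}$. A monomial with nonzero average therefore has all $k_T$
even or all $k_T$ odd. Those with all $k_T$ even are the same in $\Gamma$ and
$\Gamma^-$. Those with all $k_T$ odd contain every segment of $\cT$, so each is
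at most $N^{-\sigma}$ in absolute value. There are at most $C^k$ monomials.
Hence
\[
|\Gamma^Q/\Gamma-1|\le C^kN^{-\sigma}.
\]
If $k=1$, the same parity argument gives the exact identities
\[
\Gamma=1+\prod_{T\in\cT}\Phi_T,\qquad
\Gamma^Q=1-\prod_{T\in\cT}\Phi_T+2\prod_{T\in\cT}\Phi_T=\Gamma .
\]
The Kullback--Leibler divergence is bounded by the $\chi^2$ divergence. A
cluster of size one thus contributes nothing to it, and a cluster of size
$k\ge2$ contributes at most $C^kN^{-2\sigma}$.

\emph{Step 6: summation over clusters.}
A node has only one label $o$. So distinct pairs $(u,\tau)$ for which $u+\tau$
has label $u$ correspond to distinct nodes. Given the labels, their cells are
independent and uniform. A specified tree on $k$ copies is therefore present
with probability at most $(|\mathcal U|/N)^{k-1}$. By Cayley's formula, the
expected number of clusters of size $k$ is at most
\[
\binom{n'}{k}k^{k-2}(|\mathcal U|/N)^{k-1}\le(Cn)^kN^{1-k}.
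\]
Averaging over positions and using \eqref{N},
\[
\mathrm{KL}(\bar Q\,\|\,\bar P)\le N^{-2\sigma}\sum_{k\ge2}(Cn)^kN^{1-k}
\le Cn^2N^{-1-2\sigma}\to0 .
\]
Pinsker's inequality now gives
\[
\inf_{P\in\mathcal A(\delta_n,K)}\E_P\psi_n\le\E_{\bar Q}\psi_n
\le\E_{\bar P}\psi_n+o(1)\le\sup_{P\in\cP}\E_P\psi_n+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{main}]
It remains to check A3 in the three cases. Case (iii) is immediate. For the
other two, pass to a subwalk to obtain a shortest admissible walk with no
interior visit in $\Y\cup\Z$. In case (i), every interior node of this walk is
latent or lies in $\W$.

In case (ii), the walk cannot pass the end of the window, since its latest node
would then be a collider outside $\W$. While it stays in the window, its
interior visits lie in $\W$. Of any two consecutive such visits, at least one is
blocking and costs at least $2c_0$. Since $\sigma<1/2$, the walk ends or leaves
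the window within $2+1/c_0$ steps. Each step spans at most $p$ periods, so it
cannot pass the start of the window. Hence all its interior nodes lie in $\W$.
\end{proof}

\end{document}
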